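# Polylogarithmic Consistency Decides a Fixed Number of Positive and Negative Reachability Constraints on Two-Way Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network must connect some pairs of locations and disconnect others, constraint propagation often misses that the requirements conflict. We show that a small amount of local reasoning always suffices if the network is two-way, the number of constraints is fixed, and there are no length bounds. The problem is decided by enforcing $w$-consistency on polynomially many elementary path models, with $w$ polylogarithmic in the number of vertices. Hence a CNF of quasi-polynomial size lets unit propagation detect every unsatisfiable instance of this kind. The same theorem gives monotone circuits of quasi-polynomial size for undirected $k$ disjoint paths, for every fixed $k$, and for non-membership in every minor-closed class of graphs. The exponent of the logarithm depends on $k$, or on the class, and is very large.

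**Keywords and phrases** Reachability Constraints, Local Consistency, Disjoint Paths, Monotone Circuits, Graph Minors

## 1 Introduction

Access control and road design both involve choosing connections so that some journeys are possible and others are not. Quesada and Brown [17] modelled this with positive and negative reachability constraints. In their experiments on two-way road networks, a few constraints were enough to make instances hard, especially unsatisfiable ones. They exhibited a conflict that their basic model misses, and added transitive closure rules to detect it. They then exhibited a conflict that those rules miss, and added dominators.

This raises the question of where the process ends: how much redundant reasoning is needed before propagation detects *every* conflict? A polynomial-time algorithm does not answer it. AllDifferent has one, yet every CNF on which unit propagation detects its failures has size $2^{n^{\Omega(1)}}$ [4, 5].

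We prove that mixed reachability behaves differently. For a fixed number of constraints without length bounds, on any two-way network, it is enough to reason about polylogarithmically many variables at a time. The model contains only adjacency and disequality constraints, and the propagation is generic $w$-consistency. Graph minor theory appears only in the analysis. As a consequence, undirected disjoint paths and all minor-closed properties have monotone circuits of quasi-polynomial size.

After discussing related work, we define the model and state the results. We then reduce them to shortening a hidden system of paths with few queries. Two lemmas, one on untangling paths and one on unavoidable vertices, lead to the proof.

## 2 Related Work

Propagation for positive connectivity requirements is studied in [3], and mixed requirements in [17]. Bessiere et al. [4] showed that CNF decompositions of propagators correspond to monotone circuits. Higher levels of consistency go back to Freuder [9]. Kolaitis and Vardi [12] used the corresponding pebble games to show that directed disjoint paths cannot be expressed in Datalog with inequalities; see also [1].

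Undirected $k$ disjoint paths is solvable in polynomial time for fixed $k$ [19], indeed in almost linear time [13]. These algorithms are not monotone, so they give no decomposition. We know of no earlier subexponential bound on monotone circuit size, even for two disjoint paths or for non-planarity. Closest in spirit is the result of Nguyen and Cook [15] that the crossing of two paths in a grid has short bounded-depth Frege proofs. It concerns one family of graphs and a stronger proof system.

We use the graph minor theorems listed in Section 6. We also borrow the switching of paths in Pym's linkage theorem [16], the fixed-point view of stable matchings [7], and the binary search for Tarski fixed points [6]. Minimising a linkage against a family of disjoint paths or cycles is a standard device (e.g., [10]), as is cancelling permutations by the pigeonhole principle.

## 3 Reachability Constraints on Two-Way Networks

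### 3.1 Input and Output

- **Input.** A *two-way network*, that is, a directed graph containing the reverse of each of its arcs, and $k$ constraints. We identify the network with an undirected graph $G$ on $n\ge4$ vertices. A positive constraint $(i,j)$ requires a path from $i$ to $j$, and a negative constraint forbids one. The vertices mentioned in constraints are *terminals*.
- **Output.** Whether some set of arcs satisfies all the constraints. A solution may keep an arc and drop its reverse.

Both restrictions matter. On arbitrary directed graphs, positive constraints $(s_1,t_1),(s_2,t_2)$ and the negative constraint $(s_1,t_2)$ express the NP-complete two disjoint paths problem [8]. With length bounds, one positive and one negative constraint express Hamiltonian path.

### 3.2 The path model

A *template* is a loopless multigraph in which some vertices, the *roots*, are vertices of $G$. We say that $G$ *contains* it if $G$ has a subgraph that is a subdivision of it, with the roots in place.

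▶ **Lemma 1.** *For any $k$ constraints there is a list of templates, independent of $G$ and each with $O(k^2)$ vertices and edges, such that the constraints are satisfiable iff $G$ contains one of them.*

**Proof.** List the templates of this size, rooted at the terminals, whose edges can be made one-way or two-way so as to satisfy the constraints. A subdivision of any of them gives a solution.

Conversely, take a solution and replace the arcs inside each strong component by a two-way spanning tree. Reachability is unchanged. Choose arc weights that make shortest paths unique, and keep only the shortest path for each positive constraint. Suppose two of these paths share vertices $u,v$. If they visit them in the same order, they coincide between them by uniqueness. Otherwise $u,v$ lie in one strong component, and both paths follow its tree. So, ignoring directions, any two of the paths meet in a subpath or not at all. Their union, together with the terminals, is therefore a subdivision of a listed template. ◀

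▶ **Definition 2.** *Let $A$ be a subdivision of a template, without parallel edges. The* path model *$PM(A,G)$ has a variable with domain $V(G)$ for each vertex of $A$. Each root is fixed to itself, any two variables take different values, and adjacent variables take adjacent values.*

A partial assignment is *legal* if it violates no constraint. A *$w$-family* is a nonempty set of legal assignments of at most $w$ variables with two properties:

- it is closed under restriction;
- every member with fewer than $w$ variables can be extended, within the family, to any further variable.

The *$w$-consistency* algorithm starts with all legal assignments of at most $w$ variables and repeatedly deletes those that violate one of these properties. It *fails* if nothing remains, which happens iff there is no $w$-family.

### 3.3 Main results

Logarithms are to base 2.

▶ **Theorem 3.** *For every $h$ there is a constant $c$ with the following property. Let $G$ be an undirected graph on $n\ge4$ vertices. Let $M$ be a template with at most $h$ vertices and edges, and $A$ a subdivision of $M$ with at most $n$ vertices. If $w\ge(\log n)^c$ and $w$-consistency does not fail on $PM(A,G)$, then $G$ contains $M$.*

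The subdivision found in $G$ need not have the same path lengths as $A$.

▶ **Corollary 4.** *For every $k$ there is a constant $c$ such that, for $w\ge(\log n)^c$, a set of $k$ unbounded reachability constraints is unsatisfiable on a two-way network iff $w$-consistency fails on each of $n^{O(k^2)}$ path models.*

**Proof.** Take all subdivisions with at most $n$ vertices of the templates in Lemma 1. If the constraints are satisfiable, one of these models has a solution, so consistency does not fail on it. The converse is Theorem 3. ◀

▶ **Corollary 5.** *The following properties of undirected $n$-vertex graphs have monotone circuits of size $2^{(\log n)^{O(1)}}$:*

1. *containing a fixed template, and in particular having $k$ disjoint paths between given terminals, for fixed $k$;*
2. *satisfiability of a fixed set of unbounded reachability constraints;*
3. *non-membership in a fixed minor-closed class.*

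*In case 2 there is also a CNF of such size, over the arc variables and auxiliary variables, that every solution can be extended to satisfy. When the arcs absent from a two-way network are set to false, unit propagation on it fails iff the constraints are unsatisfiable on that network.*

**Proof.** Whether an assignment survives a given number of deletion rounds is a monotone function of the edges. There are $n^{O(w)}$ assignments and rounds, which gives a monotone circuit of size $n^{O(w)}$ for each path model. A disjunction over subdivisions gives item 1, and Lemma 1 gives item 2. A minor-closed class has finitely many excluded minors [20], and containing a fixed minor is equivalent to containing one of finitely many templates. This gives item 3.

For the CNF, use the disjunction of the two arc variables as the input for each edge. As in [4], post the clauses saying that each gate implies the conjunction or disjunction of its inputs, and assert the output. Unit propagation falsifies every gate that evaluates to false on the network. ◀

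## 4 Sketches and queries

A *linkage* is a set of vertex-disjoint paths. Two linkages are *equivalent* if they join the same pairs of vertices.

▶ **Definition 6.** *A* sketch *in $G$ is a disjoint union $A$ of paths whose vertices are either vertices of $G$, called* real*, or variables. The ends of the paths are real, and every edge between real vertices is an edge of $G$.*

Legal assignments and $w$-families are defined as before, with real vertices fixed to themselves. To *fix* a member $f$ of a $w$-family is to replace its variables by their values. The members extending $f$ then give a $(w-|f|)$-family for the new sketch.

▶ **Theorem 7.** *For every $k$ there is a constant $c$ with the following property. Let $A$ be a sketch in $G$ with $k$ paths and $\lambda$ variables, where $|V(G)|+\lambda\le n$ and $n\ge4$. If $A$ has a $w$-family with $w\ge(\log n)^c$, then $G$ has a linkage equivalent to $A$.*

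Theorem 3 follows. Fix values for the vertices of $M$ and their neighbours in $A$, and delete the images of the vertices of $M$. What remains of $A$ is a sketch with at most $h$ paths, to which we apply Theorem 7 with $2n$ in place of $n$. The rest of the paper proves Theorem 7.

Let $\varphi$ be a hidden partial injective map from the variables to those vertices of $G$ that are not already on $A$. Let $G_\varphi$ be the union of $G$ and $A$, with each assigned variable identified with its value. Then $A$ is an actual linkage in $G_\varphi$.

A *query* is a list of (variable, vertex) pairs. Its answer is the first listed pair that belongs to $\varphi$, or "none". Our procedures describe subgraphs of $G_\varphi$ using real vertices and variables, never naming a vertex twice. One query finds the first or last vertex of a path of $G$ that lies in a described set. One query also finds the first or last vertex of a described path that lies in a given subset of $V(G)$. Paths of $G$ are attached to a variable only after a query has revealed its value.

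▶ **Lemma 8.** *Suppose a deterministic procedure makes at most $j$ queries for every $\varphi$, and $A$ has a $w$-family $\mathcal F$ with $w>j$. Then there is $f\in\mathcal F$, with $|f|\le j$, such that all $\varphi\in\mathcal F$ extending $f$ produce the same answers. If the procedure always describes a linkage of $G_\varphi$ equivalent to $A$, then after fixing $f$ its output is a sketch with a $(w-j)$-family.*

**Proof.** Start with $f=\emptyset$. Answer each query with the first listed pair whose union with $f$ is in $\mathcal F$, and add that pair to $f$. If there is no such pair, answer "none". By closure under restriction, no member extending $f$ contains a pair that was passed over. So the answers are correct for every such member, including $f$ itself, and the procedure stops within $j$ queries.

The output names no vertex twice under any of these members. Its edges at variables are edges of $A$, and its other edges are edges of $G$ because $f$ is legal. Restricting these members to the remaining variables gives the required family. ◀

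## 5 Untangling

A path of $G$ may meet the hidden linkage far more often than we can afford to discover. We show that, after rerouting, a few pieces of such paths suffice to bypass a bottleneck.

### 5.1 Ropes

▶ **Definition 9.** *A* rope *consists of $t$ disjoint oriented paths $R_1,\dots,R_t$ of $G_\varphi$, called* strands*, and disjoint oriented paths of $G$, called* lanes*, whose ends are not on the strands. Some strand vertices, including the strand ends, are* nodes*. A* link *is the part of a strand between consecutive nodes. Each link is either a subpath of a lane or internally disjoint from all lanes.*

The *stops* of a lane are its ends and the nodes on it. A *segment* is a part of a lane between two stops, oriented either way. A *chord* is a segment between consecutive stops.

A *cut* $X=(X_1,\dots,X_t)$ has one node on each strand. Cuts are ordered coordinatewise, and $[X,Y]$ denotes an interval in this order. A node is *behind* $X$ if it strictly precedes $X$ on its strand, and *beyond* $X$ if it strictly follows it. The first vertex of a lane counts as behind every cut, and the last as beyond every cut. A chord *crosses* $X$ if one of its ends is behind $X$ and the other is beyond.

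A *rerouting* replaces the strands by disjoint paths, each with the same first and last node as before. The new nodes are among the old ones, and the new links are old links or subpaths of lanes. An old node is *lost* if it ceases to be a node, and *moved* if it ends up on another strand. A rerouting is *balanced* for a set of nodes if it moves at most as many of them as it loses. A composition of balanced reroutings is balanced.

▶ **Lemma 10.** *There is an increasing function $s(t)$ with the following property. Given a rope with $t$ strands and at least $s(t)$ lanes, and $m$ sets of nodes, $O_{t,m}(\log^{2t}n)$ queries suffice to find:*

- *a rerouting that is balanced for each of the sets;*
- *$O_{t,m}(\log^{2t}n)$ chords of the resulting rope, such that every cut is crossed by one of them.*

We use induction on $t$. For $t=0$, a single lane is a chord crossing the empty cut, so $s(0)=1$. For $t\ge1$ put
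$$d=2t+t\,s(t-1),\qquad s(t)=(t+2)d+3,$$
and keep exactly $s(t)$ lanes.

We maintain a set $\mathcal C$ of chords, initially empty. A cut is *alive* if no chord of $\mathcal C$ crosses it, and a node is alive if it belongs to an alive cut. The definition of crossing shows that alive cuts are closed under coordinatewise minimum and maximum. We may *pin* nodes. An *anchor* is a node that is pinned or is an end of a chord in $\mathcal C$.

The procedure works in rounds. Each round removes a constant fraction of the alive nodes, revives none, and creates $O(1)$ alive anchors. So there are $O(\log n)$ rounds, and always $O(\log n)$ alive anchors. Within a round, all reroutings are balanced for $m+1$ sets: the given ones, and the set of nodes alive when the round began.

### 5.2 Sweeps

A *sweep* takes cuts $B\le C$ and disjoint segments, each leading from behind $B$ to beyond $C$. It pins $B$ and $C$, sets $X=B$, and proceeds as follows.

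1. While $X$ is crossed by a chord of $\mathcal C$, or by a chord from this sweep's latest recursive call, take the end of that chord that is beyond $X$. If it is beyond $C$, stop with *success*. Otherwise advance the corresponding coordinate of $X$ to it.
2. Let $Y_i$ be the first anchor at or after $X_i$, and call $[X,Y]$ the *box*. Ignore the at most $2t$ segments that contain a node of $X$ or $Y$. The *head* of any other segment runs from its last stop behind $X$ to the next stop beyond $Y$. Its inner stops lie strictly inside the box.
3. If $s(t-1)$ heads all have no inner stop on the same strand, omit that strand. Apply the lemma recursively to the parts of the other strands in the box, with these heads as lanes. Return to step 1.
4. Otherwise stop with a *full box*. For all but at most $d$ segments, the segment avoids $X$ and $Y$ and its head has an inner stop on every strand.

**Effect of the recursive calls.** The cut $X$ is alive in step 2. An anchor behind or beyond a cut of the box is also behind or beyond $X$, so every cut of the box is alive. After a recursive call, $X$ must leave the box, and so it passes an alive anchor. A sweep therefore makes $O(\log n)$ calls.

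The calls affect only nodes strictly inside the box. They do not disturb anchors, chords of $\mathcal C$, or chords already used to advance $X$. They revive no node outside the box: in a new alive cut, any coordinate strictly inside the box can be replaced by that of $X$, giving an old alive cut.

If there are more than $d$ segments and none has an inner stop on $R_j$, we omit $R_j$ in every call. The sweep then succeeds and leaves $R_j$ unchanged.

**Recording a success.** Trace back the chords that advanced $X$. This gives a chain of chords $u_1v_1,\dots,u_rv_r$, where $u_1$ is behind $B$, $v_r$ is beyond $C$, and each $u_{p+1}$ strictly precedes $v_p$ on the same strand. Add to $\mathcal C$ a shortest such chain among these chords.

If $u_p$ is behind an alive cut, then $v_p$ is not beyond it, so $u_{p+1}$ is behind it too. Hence no cut of $[B,C]$ remains alive.

By minimality, if $p<p'<r$ and $v_p,v_{p'}$ lie on one strand, then
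$$u_{p+1}<v_p\le u_{p'+1}<v_{p'}.$$
An alive cut that has the first of these nodes of a strand behind it must be at or after the last of them. So the chain creates at most $2t+2$ alive anchors.

A sweep that ends in a full box keeps its rerouting and adds nothing to $\mathcal C$.

### 5.3 A round

Put $N=4(t!+1)(m+3)+3$, and let $\alpha$ be the number of alive nodes. If $\alpha<tN$, there are $O(1)$ alive cuts. For each of them, take a lane that avoids it, and add the chord following that lane's last stop behind it. This finishes the procedure.

Otherwise let $R_1$ be the strand with most alive nodes. Split it into consecutive *windows* $I_1,\dots,I_N$, each containing at least $\alpha/(2tN)$ alive nodes, and pin their ends. The round ends as soon as some window has no alive node or has been dropped. Each initially alive node of that window is then dead, lost or moved. By balance, $\alpha$ has decreased by at least $\alpha/(4tN)$.

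**Step 1: aligning the strands.** Process each even-numbered window $I$ in turn. The cuts with first coordinate in $I$ form an interval $[B,C]$. From each lane take the segment from its last stop behind $B$ to the next stop beyond $C$.

If more than $d$ of these segments have no inner stop on the same strand, sweep $[B,C]$ with them. The sweep succeeds and the round ends.

Otherwise at least $2d+3$ segments have inner stops on all strands. For each $j\ne1$, each of them contains a *connector*: a segment from $I$ to $R_j$ with no inner stop on $R_1$. Choose these connectors for all $j$ and pin their ends. Let $\zeta_j$ be the median of their ends on $R_j$. For each $j\neq1$ perform two sweeps.

- More than $d$ connectors end after $\zeta_j$. Use them to sweep the cuts with $X_1$ after $I$ and $X_j\le\zeta_j$.
- More than $d$ connectors end before $\zeta_j$. Use them, reversed, to sweep the cuts with $X_1$ before $I$ and $X_j\ge\zeta_j$.

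Both sweeps succeed and leave $R_1$ unchanged. Let $Z(I)$ be the cut formed by an end of $I$ and the nodes $\zeta_j$. An alive cut whose first coordinate is before $I$ is now strictly before $Z(I)$ in every coordinate. The symmetric statement holds after $I$.

If the round continues, every window has an alive node, so the cuts $Z(I_2),Z(I_4),\dots$ increase strictly. Call the intervals between consecutive ones *blocks*. Each block contains an odd window and all alive cuts through that window. A successful sweep of a block therefore ends the round.

**Step 2: choosing gaps.** Arrange the blocks into consecutive pairs, and the pairs into $t!+1$ consecutive groups of $m+3$. In each group, for each of the $m+1$ sets, designate a pair with the most nodes of that set strictly inside it. Then choose a pair that is neither designated nor first in its group, and call it a *gap*. At least one whole pair lies between consecutive gaps.

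**Step 3: transits.** Consider two consecutive gaps. Sweep the second block of the earlier gap, using whole lanes. Unless the round ends, we obtain a full box $[X,Y]$. Discard the at most $d$ exceptional lanes, and make the others start at their last stop behind $X$.

With these segments, sweep the first block of the later gap with all orientations reversed. Unless the round ends, we obtain a full box $[Y',X']$. Again discard the exceptional segments, and make the others end at their first stop beyond $X'$.

Choose $t$ of the remaining segments, $L_1,\dots,L_t$. Their inner stops lie strictly between $X$ and $X'$. Each meets every strand strictly inside $[X,Y]$. After its last stop behind $Y'$, each also meets every strand strictly inside $[Y',X']$.

We switch the strands onto these segments. Number the vertices of each $L_j$ from 1. For a vector $q$ with $0\le q_j\le|V(L_j)|$, make two definitions, considering only nodes strictly inside $[X,Y]$.

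- $e_i(q)$ is the first node of $R_i$ that lies on some $L_j$ at a position at least $q_j$, or $\infty$ if there is none.
- $\Phi(q)_j$ is the last position on $L_j$ of a node that is at or before $e_i(q)$ on its strand $R_i$, or 0 if there is none.

The map $\Phi$ is monotone and costs $O(1)$ queries to evaluate. A monotone self-map of a product of $t$ chains of length $O(n)$ has a fixed point that can be found with $O(\log^t n)$ evaluations [6].

At a fixed point, if $q_j>0$ then the node at position $q_j$ must be $e_i(q)$ for its strand. If some $e_i(q)$ were infinite, all $t$ coordinates of $q$ would be positive, because $R_i$ meets every segment. They would supply $t$ distinct finite nodes $e_{i'}(q)$, which is impossible. So every $e_i=e_i(q)$ is finite, and it lies at position exactly $q_j$ of its segment. Thus the cut $e$ has one node on each segment, and no later node of that segment is at or behind $e$.

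Make the segments start at $e$. Each still meets every strand inside $[Y',X']$, since $e$ is behind $Y'$. The mirror-image argument gives a cut $x$ strictly inside $[Y',X']$, with one node on each segment and no earlier node at or beyond $x$.

We now have $t$ disjoint segments from $e$ to $x$ whose inner stops all lie strictly between $e$ and $x$. They can replace the parts of the strands between these two cuts. We call this a *transit*. It permutes the strands.

**Step 4: cancelling the permutations.** Compute a transit for each of the $t!$ pairs of consecutive gaps. Different transits involve disjoint ranges of nodes, so they do not interfere. Two of the $t!+1$ prefix products of their permutations coincide. Hence some nonempty run of consecutive transits has the identity as its product. Perform those transits. This is a rerouting, and it drops a whole window.

Moved nodes lie strictly inside gaps that have a performed transit on both sides. For such a gap, all nodes strictly inside the designated pairs of its group are lost. The rerouting is therefore balanced.

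Keep in $\mathcal C$ only the chords with both ends in the same retained stretch of the rope, counting lane ends with the first or last stretch. No other chord crossed a cut within a stretch, because all the cuts $e$ and $x$ were alive.

It remains to check that no node revives. Given a new alive cut through a node, take its maximum and minimum with the boundary cuts of that node's stretch. The result is an alive cut through the node that lies within the stretch, so it was alive before.

A round uses $O(1)$ sweeps, pins and fixed points, and hence $O(\log^{2t-1}n)$ queries and new chords. This proves Lemma 10. ◀

## 6 Vertices that every linkage uses

This section involves no queries. A *separation* of a graph is a pair $(U,V)$ of sets covering its vertices, with no edge between $U\setminus V$ and $V\setminus U$. Its *order* is $|U\cap V|$.

▶ **Lemma 11.** *For every $k$ there is $\theta$ with the following property. Let $P$ be a linkage of $k$ paths in a graph $H$, and let $S$ be a nonempty set of vertices. Suppose that, after deleting any set of fewer than $\theta$ vertices, some component contains more than two thirds of $S$. Then some linkage equivalent to $P$ misses a vertex of $S$.*

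We use five known results, with the standard notions of tangle and wall.

- **(F1)** [18] For every $R$ there is $\theta\ge R$ such that, for every tangle of order $\theta$, there is an $R$-wall with a row inside $V\setminus U$ for each $(U,V)$ in the tangle of order less than $R$.
- **(F2)** [19, Section 5] Let $Z$ be a vertex set, and consider a clique minor with at least $3|Z|/2$ branch sets. Suppose no separation $(U,V)$ of order less than $|Z|$ has $Z\subseteq U$ and a branch set disjoint from $U$. Then, for every partition of $Z$, there are disjoint connected subgraphs whose intersections with $Z$ are its parts.
- **(F3)** For all $k,h,r$ there is $R$ such that, given a linkage of $k$ paths and an $R$-wall, either there is a $K_h$ minor whose branch sets each meet $h$ rows, or some equivalent linkage avoids an $r$-subwall. This is the usual combination of the flat wall theorem [19, 11] with the rerouting of linkages away from the centre of a flat wall [22, 2]. The latter is applied to the paths that remain after deleting the apex vertices.
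- **(F4)** [14] For every $g$ the following holds for all sufficiently large grid minors. Let $|Z|=g$, and suppose no separation $(U,V)$ of order less than $g$ has $Z\subseteq U$ and a grid row inside $V$. Then there are a $g\times g$ subgrid $\Gamma$ and $g$ disjoint paths avoiding $\Gamma$. They start in $Z$ and end next to the $g$ respective branch sets of the first column of $\Gamma$.
- **(F5)** [21] For every $k$ there is $\tau$ such that, if a linkage of $k$ paths spans a graph and no other linkage is equivalent to it, the graph has treewidth at most $\tau$.

**Proof of Lemma 11.** Put $h=5k+1$. Choose in turn $g$ large in terms of $k$, then $r$ large in terms of $g$, then $R\ge r$ from (F3), and $\theta$ from (F1). Suppose that every linkage equivalent to $P$ contains $S$.

Call the component in the hypothesis *big*. Orienting each separation of order less than $\theta$ towards its big component defines a tangle, since three small sides cannot cover $S$. Take the wall $W$ given by (F1). After deleting fewer than $R$ vertices, all intact rows lie in the big component, since an intact column joins them. Apply (F3).

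**Case 1: a clique minor.** Choose a separation $(U,V)$ with the ends of $P$ in $U$ and some branch set in $V\setminus U$. Minimise its order, which is then at most $2k$, and subject to that minimise $V$. Put $Z=U\cap V$. The branch set meets a row avoiding $Z$, so the big component of $H-Z$ lies in $V\setminus U$. Choose $v\in S$ in that component.

At least $3k$ branch sets avoid $Z\cup\{v\}$, and they lie in $V\setminus U$. They satisfy the hypothesis of (F2) in $H[V]-v$. Indeed, a violating separation $(U',V')$ would give the separation $(U\cup U'\cup\{v\},V'\cup\{v\})$ of $H$, with order at most $|Z|$ and a smaller second side.

So the connections that $P$ makes inside $H[V]$ can be made without $v$, a contradiction.

**Case 2: an avoided subwall.** We first attach many vertices of $S$ to a free grid. We then show that the linkage passes them in parallel, and finally bypass one of them through the grid.

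*Attaching $S$.* The subwall contains a large grid minor, each column of which meets at least $g$ rows of $W$. Temporarily add a set $Z$ of $g$ vertices, each adjacent to all of $S$.

Suppose that $(U,V)$ violates the hypothesis of (F4). Some column avoids $U\cap V$. It meets the grid row in $V$, so it lies in $V\setminus U$. It also meets an intact row of $W$, so $V\setminus U$ contains a vertex of $S$. But some vertex of $Z$ lies in $U\setminus V$ and is adjacent to that vertex, which is impossible.

Apply (F4) and delete $Z$. We obtain a grid $\Gamma$, avoided by some linkage equivalent to $P$, and $g$ disjoint paths from $S$ to the neighbourhood of its first column. Call these paths *tentacles*.

*Ordering the tentacles.* Replace $P$ by an equivalent linkage in $H-\Gamma$ with as few edges outside the tentacles as possible. In the union of $P$ and the tentacles, contract their common edges. Also contract each vertex not on $P$ into a neighbour along its tentacle. Call the result $H^*$.

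The linkage $P$ spans $H^*$. Any other equivalent linkage would omit one of its edges, and would lift to a better choice of $P$. By (F5), $H^*$ has treewidth at most $\tau$. From now on we work in $H^*$ with $\Gamma$ attached.

Take a rooted binary tree decomposition of $H^*$ of width at most $\tau$. Each tentacle occupies a subtree, and each tree node lies in at most $\tau+1$ of these subtrees. So at least $g/(\tau+1)$ of them are pairwise disjoint. Mark their top nodes.

Walk down from the root, always towards the child with more marks. At least $\Omega(\log(g/(\tau+1)))$ nodes of the walk are marked or have a mark in the subtree not entered. Choose one tentacle for each such node, and keep those of the more frequent of these two kinds. Edges of the walk separate them.

We thus obtain tentacles $T_1,T_2,\dots$, as many as we wish if $g$ is large. For each $a$, at most $\tau+1$ vertices outside them separate $T_{\le a}$ from $T_{>a}$ in $H^*$. Here $T_{\le a}$ denotes the union of the first $a$ tentacles, and similarly for other ranges. By passing to a monotone subsequence, assume that they also attach to $\Gamma$ in this order.

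*Finding parallel paths.* For $a<b$, a *traversal* of $[a,b]$ is a subpath of $P$ from $T_{\le a}$ to $T_{\ge b}$ with no inner vertex in either set. There are at most $\tau+1$ traversals, and their number cannot decrease when the interval shrinks.

Fix a large $\nu$, depending only on $k$. Divide an interval of length $\nu^{\tau+2}$ into $\nu$ equal parts. If some part has more traversals than the whole, repeat inside that part. This can happen at most $\tau+1$ times. We end with $a_0<\dots<a_\nu$ such that every $[a_{i-1},a_i]$ has as many traversals as $[a_0,a_\nu]$.

Call the traversals of $[a_0,a_\nu]$ *tracks*. Each track contains exactly one traversal of each part, and $P$ contains no others. In particular, each track meets the tentacles $T_{a_i}$ in nondecreasing order of $i$.

Suppose that a path of $P$ meets $T_{a_i}$ outside the tracks, where $0<i<\nu$. Then this path meets neither $T_{\le a_{i-1}}$ nor $T_{\ge a_{i+1}}$, since walking to the first such vertex would give an extra traversal. So this happens for at most $k$ indices $i$, and we discard them.

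By the pigeonhole principle, many of the remaining $T_{a_i}$ meet the same set of $t\le\tau+1$ tracks. We have $t\ge1$ because $S\subseteq V(P)$. Take $t!$ consecutive groups of $2t+1$ such tentacles.

*Bypassing a tentacle.* In a group, process the first $t$ tentacles in order. Follow each from its grid end to its first vertex on a track that has not yet been diverted, and divert that track there towards the grid. A previously diverted track is no obstacle, because its retained part ends before any later tentacle. Symmetrically, use the last $t$ tentacles to return from the grid to the $t$ tracks.

Join the two sets of tentacles by nested paths in $\Gamma$, using only the range of rows spanned by the group. This detour permutes the tracks and avoids the middle tentacle. Detours of different groups are disjoint. As in Section 5.3, some nonempty run of consecutive detours has the identity as its product.

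We obtain an equivalent linkage that avoids a tentacle. It lifts to a linkage in $H$ that misses a vertex of $S$, a contradiction. ◀

## 7 From a sketch to a linkage

Fix $k$, and take $\theta$ from Lemma 11. Put
$$s=s(\theta)+2\theta,\qquad K=3(2s+\theta).$$

### 7.1 Shortening a well-connected sketch

▶ **Lemma 12.** *There is $p=(\log n)^{O_k(1)}$ with the following property. Let $A$ be a sketch with $k$ paths and $\lambda$ variables, where $|V(G)|+\lambda\le n$. Let $J_1,\dots,J_K$ be disjoint subpaths with real ends, each containing at least $b>0$ variables. Let $z_i$ be an end of $J_i$. Suppose that any two disjoint sets of $2s$ of the $z_i$ are joined by $s$ disjoint paths of $G$. Then $p$ queries suffice to find a linkage of $G_\varphi$ that is equivalent to $A$ and has at most $\lambda-b/p$ variables.*

**Proof.** We grow a described subgraph $H$ of $G_\varphi$, initially $A$. Its *special* vertices are the ends of the paths of $A$, the ends of the $J_i$, and the vertices of degree at least three. They divide $H$ into *branches*. A *piece* is a special vertex or the interior of a branch.

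We only add paths of $G$ and reroute branches between their ends. So $H$ always contains a linkage equivalent to $A$ and versions of the $J_i$, and connectivity between special vertices never decreases.

**Gaining one path.** Let $D_1,D_2$ be disjoint sets of $2s$ of the $z_i$. Suppose that a largest family $F_1,\dots,F_t$ of disjoint $D_1$–$D_2$ paths in $H$ has $t<\theta$. Call the current special vertices and pieces *old*, and let $\beta$ be the number of old pieces.

Let $X$ be the minimum $D_1$–$D_2$ separator closest to $D_1$, with $X_i\in F_i$. Let $L$ be the set reachable from $D_1\setminus X$ in $H-X$. We maintain that all paths added during this stage lie in $L\cup X$.

Let $Y_i$ be the first old special vertex at or after $X_i$ on $F_i$. Take the paths $F_i[X_i,Y_i]$ as strands, with every vertex a node. Their inner vertices have degree two in $H$. Let $Q$ consist of the vertices of $H$ that are neither in $L$ nor on a strand.

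Of the $s$ given paths of $G$, at least $s(t)$ avoid $X\cup Y$. Each starts in $L$ and ends in $Q$. From each take as a lane the part from its last vertex in $L$ to the next vertex in $Q$. Apply Lemma 10, balanced for the set of variables, and add the chords to $H$.

Suppose that a separator of size $t$ remains. Let $X'$ be the one closest to $D_1$, with reachable set $L'$. Nothing before $X$ was rerouted, so $X'$ is at or after $X$ and $L\subseteq L'$.

Take the coordinatewise minimum of $X'$ and $Y$, rounded down to nodes. Some chord crosses this cut. Its end behind the cut is in $L'$, so its other end is in $L'\cup X'$. That end cannot be a node after $X'$, and so it is a lane end in $Q$.

An old piece meeting $Q$ is disjoint from $L\cup X$. Otherwise it would be the interior of a branch containing some $X_i$, and would lie within $L$ and the $i$th strand. Thus $L'\cup X'$ meets more old pieces than $L\cup X$ did.

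Discard the new chords with no end in $L'$, which leaves $X'$ the closest separator, and repeat. After at most $\beta+1$ repetitions there are $t+1$ disjoint paths. The number of queries and the new number of pieces are $O(\beta\log^{2\theta}n)$.

Do this until every such pair $D_1,D_2$ is joined by $\theta$ disjoint paths in $H$. Only a constant number of stages is needed. So the total number of queries and the final number $\beta$ of pieces are $(\log n)^{O_k(1)}$.

**Dropping variables.** If at least $b/4$ variables have been lost, output the current linkage. Otherwise, by balance, each $J_i$ retains at least $b/2$ variables. It therefore contains a piece with at least $b/(2\beta)$ variables. Choose a vertex $v_i$ in that piece, and let $S=\{v_1,\dots,v_K\}$.

Delete fewer than $\theta$ vertices of $H$. More than $K-\theta$ of the $J_i$ remain intact. If no component contained more than $2K/3$ of the $v_i$, we could divide the components into two classes, each containing at least $2s$ intact paths $J_i$. This would separate two sets of $2s$ of the $z_i$, contrary to the construction.

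So Lemma 11 applies, and some equivalent linkage in $H$ misses a vertex $v_i$. It then misses the whole piece containing $v_i$. Since $H$ is explicitly described, finding this linkage needs no further query. ◀

### 7.2 Proof of Theorem 7

We use induction on $\lambda$, over all graphs with $|V(G)|+\lambda\le n$. If $\lambda<6kK$, fix all the variables.

Otherwise some path of $A$ contains at least $\lambda/k$ variables. Divide it into disjoint subpaths $J_1,\dots,J_K$ with almost equally many variables, and fix their ends. Each retains at least $b=\lambda/(2kK)$ variables.

If the connectivity hypothesis of Lemma 12 holds, Lemmas 12 and 8 give an equivalent sketch with at most $(1-1/(2kKp))\lambda$ variables. It has a $(w-2K-p)$-family, and we apply induction to it.

Otherwise Menger's theorem gives a separation $(U_1,U_2)$ of $G$ whose separator $X=U_1\cap U_2$ has fewer than $s$ vertices. Each *side* $U_j\setminus X$ contains more than $s$ of the $z_i$. For each vertex of $X$, query which variable takes that value, and fix the answers by Lemma 8. Now no remaining variable takes a value in $X$ in any member of the family. Also fix one variable in each component of $A-X$ that has no real vertex. These operations use at most $2s+k$ variables.

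In each component of $A-X$, all real vertices and all possible values of variables lie on one side. To see this, move along the component, repeatedly extending a one-variable assignment to the next variable and restricting it again. Consecutive values are adjacent and avoid $X$.

Each side contains some $J_i$ that avoids $X$. So each side has at least $b$, and at most $\lambda-b$, variables.

Form $G'$ from $G[U_2]$ by adding the components of $A-X$ on side 1, with their edges to $X$. Regard their variables as new real vertices. Then $A$ is a sketch in $G'$ whose variables are those on side 2. The family restricts to it, and the size bound $n$ still holds. By induction, $G'$ has a linkage $A'$ equivalent to $A$.

Now regard the added vertices as variables again. Then $A'$ is a sketch in $G$ with $k$ paths, whose variables all belong to side 1. Their neighbours are the same as in $A$. Every real vertex of $A'$ is in $U_2$ or was already real in $A$. So the same family also restricts to $A'$, and a second application of induction gives the required linkage in $G$.

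In either case, each recursive application has at most $(1-1/(2kKp))\lambda$ variables and loses $O(p)$ from $w$. The two applications in the second case start from the same family, so their losses do not add. The recursion has depth $O(p\log n)$. Hence $w=O(p^2\log n)=(\log n)^{O_k(1)}$ suffices. ◀

## 8 Conclusions and Future Work

We have shown that polylogarithmic consistency detects every conflict among a fixed number of unbounded reachability constraints on a two-way network. Quasi-polynomially many redundant clauses therefore make unit propagation complete for this decision problem. The same argument rules out exponential monotone lower bounds for undirected disjoint paths with fixed $k$, and for every minor-closed property.

The result concerns the strength of propagation and does not give a practical algorithm, because its exponent comes from graph minor theory. We have not determined the least level of consistency that suffices. The theorem also does not cover search states in which arcs are forced, or in which only one arc of a pair remains available. Finding the right exponent, and extending the result to forced two-way connections, are natural next steps.

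## References

1. F. Afrati, S. Cosmadakis, and M. Yannakakis. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.*, 51(2), 1995.
2. J. Baste, I. Sau, and D. M. Thilikos. Hitting minors on bounded treewidth graphs. IV. An optimal algorithm. *SIAM J. Comput.*, 52(4), 2023.
3. C. Bessiere, E. Hebrard, G. Katsirelos, and T. Walsh. Reasoning about connectivity constraints. In *IJCAI*, 2015.
4. C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *IJCAI*, 2009.
5. B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
6. C. Dang, Q. Qi, and Y. Ye. Computations and complexities of Tarski's fixed points and supermodular games. arXiv:2005.09836, 2020.
7. T. Fleiner. A fixed-point approach to stable matchings and some applications. *Math. Oper. Res.*, 28(1), 2003.
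8. S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 10, 1980.
9. E. C. Freuder. Synthesizing constraint expressions. *Commun. ACM*, 21(11), 1978.
10. P. A. Golovach, G. Stamoulis, and D. M. Thilikos. Combing a linkage in an annulus. *SIAM J. Discrete Math.*, 37(4), 2023.
11. K. Kawarabayashi, R. Thomas, and P. Wollan. A new proof of the flat wall theorem. *J. Comb. Theory B*, 129, 2018.
12. P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *J. Comput. Syst. Sci.*, 51(1), 1995.
13. T. Korhonen, M. Pilipczuk, and G. Stamoulis. Minor containment and disjoint paths in almost-linear time. In *FOCS*, 2024.
14. D. Marx, P. Seymour, and P. Wollan. Rooted grid minors. *J. Comb. Theory B*, 122, 2017.
15. P. Nguyen and S. Cook. The complexity of proving the discrete Jordan curve theorem. *ACM Trans. Comput. Log.*, 13(1), 2012.
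16. J. S. Pym. The linking of sets in graphs. *J. London Math. Soc.*, 44, 1969.
17. L. Quesada and K. N. Brown. Positive and negative length-bound reachability constraints. In *CP*, 2021. doi:10.4230/LIPIcs.CP.2021.46.
18. N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *J. Comb. Theory B*, 52, 1991.
19. N. Robertson and P. D. Seymour. Graph minors. XIII. The disjoint paths problem. *J. Comb. Theory B*, 63, 1995.
20. N. Robertson and P. D. Seymour. Graph minors. XX. Wagner's conjecture. *J. Comb. Theory B*, 92, 2004.
21. N. Robertson and P. D. Seymour. Graph minors. XXI. Graphs with unique linkages. *J. Comb. Theory B*, 99, 2009.
22. N. Robertson and P. D. Seymour. Graph minors. XXII. Irrelevant vertices in linkage problems. *J. Comb. Theory B*, 102, 2012.
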